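# A Short Proof of the Convergence Bound for SPIDER-EM

Claude

*Autonomous unpublished manuscript*

**Abstract.** SPIDER-EM is a variance-reduced Expectation Maximization (EM) algorithm for large training sets. Fort, Moulines and Wai gave an explicit bound on the expected squared norm of its mean field for smooth non-convex likelihoods. We give a short proof of this bound, under the same assumptions and for the same step sizes. The idea is to measure each step by the larger of two norms: that of the mean field and that of its estimator. One descent inequality, the usual variance recursion and the Cauchy–Schwarz inequality then suffice. The proof also removes one of the two terms of the original bound, and the remaining numerical constant is optimal.

## 1 Introduction

The EM algorithm [3] fits models in which an observation $y$ comes with a latent variable $z\in\mathsf Z$. The likelihood is $p(y;\theta)=\int p(y,z;\theta)\mu(\mathrm dz)$, and we take the joint density in a curved exponential family,

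$$
p(y,z;\theta)=\rho(y,z)\exp\{\langle s(y,z),\phi(\theta)\rangle-\psi(\theta)\},\qquad s(y,z)\in\mathbb R^q .
$$

Given observations $y_1,\dots,y_n$ and a penalty $\mathsf R$, the function to be minimized over $\Theta\subseteq\mathbb R^d$ is

$$
F(\theta)=-\frac1n\sum_{i=1}^n\log p(y_i;\theta)+\mathsf R(\theta).
$$

An exact E-step computes

$$
\bar s(\theta)=\frac1n\sum_{i=1}^n\bar s_i(\theta),\qquad \bar s_i(\theta)=\int s(y_i,z)\,p(z\mid y_i;\theta)\,\mu(\mathrm dz),
$$

which is expensive when $n$ is large. The SPIDER-EM algorithm of Fort, Moulines and Wai [7] tracks this average with the recursive estimator of SARAH [13] and SPIDER [5]. Their main result [7, Theorem 2] implies that $n+\sqrt n\,\mathcal O(\epsilon^{-1})$ conditional expectations suffice to reach an $\epsilon$-approximate stationary point.

Such algorithms move along a biased estimate $H$ of a mean field $h$. For a constant step size, there are two standard analyses.

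The first is that of SpiderBoost [14], and it is the one adapted in [7]. It bounds $\sum\mathbb E\|H\|^2$, then uses the variance estimate a second time to pass from $H$ to $h$. In [7], this involves Young's inequality with free parameters, weighted double sums, a separate treatment of the full E-steps and a final optimization of the parameters. The bounds for the proximal extension [6] have the same two stages. An extension to general stochastic approximation is given in [4].

The second analysis uses the polarization identity. Its shortest form known to us is the proof for PAGE [10, 11]. In the EM setting it appears in [7, Proposition 8] and, for epochs of geometric length, in [8]. It leads to a different step size condition, which does not cover the range of [7, Theorem 2] (see Section 3). The recent short exposition [12] concerns normalized gradient steps and does not give that theorem either.

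The contributions of this paper are the following.

- We prove [7, Theorem 2] in one stage, by bounding $\sum\mathbb E[(\|H\|\vee\|h\|)^2]$. The proof has no auxiliary parameter, weighted sum or modified Lyapunov function.
- The factor $1/k_{\rm in}+\alpha^2/\mathsf b$ of the original bound becomes $1/k_{\rm in}$. An example shows that the resulting constant cannot be lowered.

The variance recursion (Lemma 4) is known [5, 7, 13, 14], and we include its proof. The step that we have not found in earlier work is the use of the maximum in Lemma 3.

**Notations.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $a\vee b=\max(a,b)$. For a mini-batch $\mathcal B=(I_1,\dots,I_{\mathsf b})$, we set $\bar s_{\mathcal B}=\mathsf b^{-1}\sum_{\ell=1}^{\mathsf b}\bar s_{I_\ell}$.

## 2 EM Algorithm in the Expectation Space

The assumptions and their numbering are those of [7].

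**H1.** The set $\Theta$ is measurable and convex, and $\mu$ is a $\sigma$-finite positive measure. The functions $\mathsf R$, $\phi$, $\psi$, $\rho(y_i,\cdot)\ge0$ and $s(y_i,\cdot)$ are measurable, and every $\log p(y_i;\theta)$ is finite.

**H2.** Each $\bar s_i$ is well defined on $\Theta$.

**H3.** For each $s\in\mathbb R^q$, the function $\theta\mapsto\psi(\theta)+\mathsf R(\theta)-\langle s,\phi(\theta)\rangle$ has a unique minimizer $\mathsf T(s)$ in $\Theta$.

**H4.** The functions $\phi,\psi,\mathsf R,F$ are $C^1$ on a neighborhood of $\Theta$, and $\mathsf T$ is $C^1$ on $\mathbb R^q$. On $\Theta$, we have $\nabla F=-(\nabla\phi)^\top\bar s+\nabla\psi+\nabla\mathsf R$. The Jacobian $B(s)=\nabla(\phi\circ\mathsf T)(s)$ is symmetric positive definite for every $s$.

The map $\mathsf T$ is the M-step, so one EM iteration sends a statistic $s$ to $\bar s\circ\mathsf T(s)$. The mean field and the Lyapunov function are

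$$
h(s)=\bar s\circ\mathsf T(s)-s,\qquad \mathrm W(s)=F\circ\mathsf T(s).
$$

They are related by an identity of Delyon, Lavielle and Moulines [2].

**Proposition 1.** *Under H1–H4, $\mathrm W$ is $C^1$ and $\nabla\mathrm W(s)=-B(s)h(s)$ for all $s\in\mathbb R^q$.*

*Proof.* Put $G=(\psi+\mathsf R)\circ\mathsf T$. By H3, the function $u\mapsto G(u)-\langle s,\phi\circ\mathsf T(u)\rangle$ on $\mathbb R^q$ is minimal at $u=s$, so $\nabla G(s)=B(s)s$. By H4 and the chain rule, $\mathrm W$ is $C^1$ and $\nabla\mathrm W(s)=-B(s)\,\bar s\circ\mathsf T(s)+\nabla G(s)$. ∎

## 3 The SPIDER-EM Algorithm

**Algorithm Description.** Fix positive integers $k_{\rm in},k_{\rm out},\mathsf b$ and a step size $\gamma>0$. We write the nested loops of [7, Algorithm 1] with a single index: its variables $\widehat S_{t,k}$ and $\mathsf S_{t,k}$ are $\widehat S_j$ and $\mathsf S_j$ for $j=(t-1)k_{\rm in}+k$.

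Start from $\widehat S_{-1}=\widehat S_0=\widehat S_{\rm init}$ and $\mathsf S_0=\bar s\circ\mathsf T(\widehat S_{\rm init})$. For $j\ge1$, set

$$
\begin{aligned}
\mathsf S_j&=\begin{cases}\bar s\circ\mathsf T(\widehat S_{j-1})&\text{if }k_{\rm in}\text{ divides }j,\\[2pt]
\mathsf S_{j-1}+\bar s_{\mathcal B_j}\circ\mathsf T(\widehat S_{j-1})-\bar s_{\mathcal B_j}\circ\mathsf T(\widehat S_{j-2})&\text{otherwise,}\end{cases}\\[4pt]
\widehat S_j&=\widehat S_{j-1}+\gamma\,(\mathsf S_j-\widehat S_{j-1}).
\end{aligned}\tag{1}
$$

Each $\mathcal B_j$ consists of $\mathsf b$ indices drawn uniformly from $\{1,\dots,n\}$, with or without replacement. The mini-batches and $\widehat S_{\rm init}$ are mutually independent. A run of $k_{\rm out}$ outer loops ends at $j=k_{\rm in}k_{\rm out}$.

**Convergence Analysis.** The output is chosen at random, as in [9]. Let $(\tau,\xi)$ be independent of the run and uniform on $\{1,\dots,k_{\rm out}\}\times\{0,\dots,k_{\rm in}-1\}$. The last assumption of [7] is the following.

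**H5.** (a) The eigenvalues of every $B(s)$ lie in $[v_{\min},v_{\max}]\subset(0,\infty)$. (b) Each $\bar s_i\circ\mathsf T$ is $L_i$-Lipschitz on $\mathbb R^q$. (c) $\nabla\mathrm W$ is $L_{\nabla\mathrm W}$-Lipschitz on $\mathbb R^q$.

**Theorem 2.** *Under H1–H5, put*

$$
L^2=\frac1n\sum_{i=1}^nL_i^2,\qquad \mu_\star=v_{\max}\sqrt{\frac{k_{\rm in}}{\mathsf b}}+\frac{L_{\nabla\mathrm W}}{2L},\qquad\Delta=\mathbb E[\mathrm W(\widehat S_{\rm init})]-\inf\mathrm W .
$$

*Let $\gamma=\alpha/L$ with $0<\alpha<v_{\min}/\mu_\star$, and define*

$$
D=\frac{L\,\Delta}{\alpha\,(v_{\min}-\alpha\mu_\star)\,k_{\rm in}k_{\rm out}} .
$$

*Then*

$$
\mathbb E\|h(\widehat S_{\tau,\xi})\|^2\le D,\qquad\mathbb E\|h(\widehat S_{\tau,\xi-1})\|^2\le2D.\tag{2}
$$

*In particular, the bound of [7, Theorem 2] holds:*

$$
\mathbb E\|h(\widehat S_{\tau,\xi-1})\|^2\le\Big(\frac1{k_{\rm in}}+\frac{\alpha^2}{\mathsf b}\Big)\frac{2L}{\alpha(v_{\min}-\alpha\mu_\star)}\,\frac{\Delta}{k_{\rm out}} .\tag{3}
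$$

**Proof Sketch.** To first order, a step along $H$ lowers $\mathrm W$ by $\gamma\langle Bh,H\rangle$. This expression is symmetric in $h$ and $H$, so we may expand it around the longer of the two vectors. If $M$ is the length of that vector, we get

$$
\langle Bh,H\rangle\ge v_{\min}M^2-v_{\max}M\|H-h\|.
$$

Because $M\ge\|H\|$, both the second-order term and the accumulated estimation error are controlled by $\sum\mathbb E M^2$. Because $M\ge\|h\|$, a bound on this sum is already the desired result. The complete proof is in Section 6.

For comparison, the polarization argument needs

$$
\gamma L_{\nabla\mathrm W}+\alpha^2v_{\max}k_{\rm in}/\mathsf b\le v_{\min}.
$$

This condition can allow larger steps when $v_{\max}/v_{\min}$ is large, but it forces $\gamma\le v_{\min}/L_{\nabla\mathrm W}$. Theorem 2 allows almost twice that value when $k_{\rm in}/\mathsf b$ is small.

**Choice of Parameters and Complexity Bounds.** Take $\mathsf b=k_{\rm in}=\lceil\sqrt n\rceil$ and $\alpha=v_{\min}/(2\mu_\star)$. Inequality (5) below holds for any number $N$ of updates, even if the last outer loop is incomplete. It gives

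$$
\frac1N\sum_{j=0}^{N-1}\mathbb E\|h(\widehat S_j)\|^2\le\frac{(4Lv_{\max}+2L_{\nabla\mathrm W})\,\Delta}{v_{\min}^2\,N}.
$$

Accuracy $\epsilon$ is therefore reached after $N=\mathcal O(\epsilon^{-1})$ M-steps. These use at most $n+nN/k_{\rm in}+2\mathsf bN=n+\sqrt n\,\mathcal O(\epsilon^{-1})$ conditional expectations. These are the complexities stated in [7].

## 4 An illustration

Neither constant in (2) can be lowered. Let $\mathsf Z$ be a single point, let $p(y;\theta)$ be the $\mathcal N(\theta,1)$ density with $\Theta=\mathbb R$, and take $\mathsf R=0$ and $y_1=\dots=y_n=0$. Then

$$
\mathsf T(s)=s,\qquad h(s)=-s,\qquad \mathrm W(s)=s^2/2+\text{const},\qquad v_{\min}=v_{\max}=L_{\nabla\mathrm W}=1.
$$

Since $\bar s_i=0$, every $L>0$ is admissible. Choose $L$ so that $\delta=L\sqrt{k_{\rm in}/\mathsf b}<1/2$, and take $\alpha=L$, $\widehat S_{\rm init}=1$ and $N=k_{\rm in}k_{\rm out}\ge2$. Then $\widehat S_j=0$ for all $j\ge1$. The two expectations in (2) equal $1/N$ and $2/N$, while $D=1/((1-2\delta)N)$. Both bounds become equalities as $L\downarrow0$.

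The factor 2 comes from the repeated initial point $\widehat S_{-1}=\widehat S_0$. This repetition also affects an intermediate step in the arXiv version of [7]. Its Corollary 15, at the optimal value of its free parameter, bounds the mean squared update direction by $D$. That mean includes a conventional direction $h(\widehat S_{\rm init})$ at $(t,k)=(1,0)$, where no step is taken. In our example the mean equals $2/N$, which exceeds $D$ when $\delta<1/4$. The statement of [7, Theorem 2] is nevertheless correct, by Theorem 2.

## 5 Conclusions

Tracking $\|H\|\vee\|h\|$ reduces the analysis of SPIDER-EM to one telescoping sum. It gives the bound of [7] for every step size allowed there, with a smaller constant.

## 6 Proof of the Main Result in Section 3

We work under the hypotheses of Theorem 2, with $\Delta<\infty$ since otherwise there is nothing to prove. By conditioning on $\widehat S_{\rm init}$ and integrating at the end, we may take $\widehat S_{\rm init}$ deterministic. Each random variable below then has finitely many values. For $j\ge0$, put

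$$
H_j=\gamma^{-1}(\widehat S_j-\widehat S_{j-1}),\qquad e_j=\mathsf S_j-\bar s\circ\mathsf T(\widehat S_{j-1}).
$$

Then $H_0=0$, and (1) gives $e_j=H_j-h(\widehat S_{j-1})$ for $j\ge1$.

### 6.1 Preliminary lemmas

**Lemma 3.** *For $s,H\in\mathbb R^q$ and $M=\|H\|\vee\|h(s)\|$,*

$$
\mathrm W(s)-\mathrm W(s+\gamma H)\ge\gamma\Big(v_{\min}-\frac{\gamma L_{\nabla\mathrm W}}2\Big)M^2-\gamma v_{\max}M\,\|H-h(s)\| .
$$

*Proof.* Label the two vectors $H$ and $h(s)$ as $u$ and $w$, in such a way that $\|u\|=M$. By the symmetry of $B=B(s)$ and H5(a),

$$
\langle Bh(s),H\rangle=\langle Bu,u\rangle+\langle Bu,w-u\rangle\ge v_{\min}M^2-v_{\max}M\|H-h(s)\| .
$$

By Proposition 1 and H5(c),

$$
\mathrm W(s)-\mathrm W(s+\gamma H)\ge\gamma\langle Bh(s),H\rangle-\tfrac12\gamma^2L_{\nabla\mathrm W}\|H\|^2.
$$

Combine the two inequalities and use $\|H\|\le M$. ∎

The expansion around $u=H$ is the one used in [7, 14]. The expansion around $u=h(s)$ is classical for gradient methods with errors [1]. Lemma 3 chooses between them at each step.

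**Lemma 4.** *For every $N\ge1$,*

$$
\sum_{j=1}^N\mathbb E\|e_j\|^2\le\frac{\alpha^2k_{\rm in}}{\mathsf b}\sum_{j=1}^N\mathbb E\|H_j\|^2 .
$$

*Proof.* If $k_{\rm in}$ divides $j$, then $e_j=0$. Otherwise, condition on the mini-batches preceding $\mathcal B_j=(I_1,\dots,I_{\mathsf b})$. This fixes $e_{j-1}$, $H_{j-1}$ and the vectors

$$
a_i=\bar s_i\circ\mathsf T(\widehat S_{j-1})-\bar s_i\circ\mathsf T(\widehat S_{j-2}),\qquad c_i=a_i-\frac1n\sum_{m=1}^na_m .
$$

By (1), $e_j=e_{j-1}+\mathsf b^{-1}\sum_\ell c_{I_\ell}$. Each $c_{I_\ell}$ is centered, and by H5(b) its second moment is at most

$$
\frac1n\sum_i\|a_i\|^2\le L^2\gamma^2\|H_{j-1}\|^2=\alpha^2\|H_{j-1}\|^2.
$$

For $\ell\ne\ell'$, the mean of $\langle c_{I_\ell},c_{I_{\ell'}}\rangle$ is zero when sampling with replacement. Without replacement it is $-\sum_i\|c_i\|^2/(n(n-1))\le0$, because $\sum_ic_i=0$. Expanding the square and removing the conditioning, we obtain

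$$
\mathbb E\|e_j\|^2\le\mathbb E\|e_{j-1}\|^2+\frac{\alpha^2}{\mathsf b}\,\mathbb E\|H_{j-1}\|^2 .
$$

Iterate this back to the last multiple of $k_{\rm in}$, and sum over $j\le N$. Each term $\mathbb E\|H_m\|^2$ occurs fewer than $k_{\rm in}$ times, and $H_0=0$. ∎

### 6.2 Proof of Theorem 2

Let $N\ge1$, $M_j=\|H_j\|\vee\|h(\widehat S_{j-1})\|$ and $\Sigma=\sum_{j=1}^N\mathbb E[M_j^2]$. By the Cauchy–Schwarz inequality and Lemma 4,

$$
\sum_{j=1}^N\mathbb E\big[M_j\|e_j\|\big]\le\Sigma^{1/2}\Big(\sum_{j=1}^N\mathbb E\|e_j\|^2\Big)^{1/2}\le\alpha\sqrt{\frac{k_{\rm in}}{\mathsf b}}\;\Sigma .\tag{4}
$$

Apply Lemma 3 with $(s,H)=(\widehat S_{j-1},H_j)$, sum over $j=1,\dots,N$ and take expectations. The left side telescopes, and (4) yields

$$
\Delta\ge\gamma\Big(v_{\min}-\frac{\gamma L_{\nabla\mathrm W}}2-\alpha v_{\max}\sqrt{\frac{k_{\rm in}}{\mathsf b}}\Big)\Sigma=\frac\alpha L\,(v_{\min}-\alpha\mu_\star)\,\Sigma .
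$$

Since $\|h(\widehat S_{j-1})\|\le M_j$, it follows that

$$
\sum_{j=0}^{N-1}\mathbb E\|h(\widehat S_j)\|^2\le\frac{L\,\Delta}{\alpha(v_{\min}-\alpha\mu_\star)} .\tag{5}
$$

Now take $N=k_{\rm in}k_{\rm out}$. The point $\widehat S_{\tau,\xi}$ is drawn uniformly from the list $\widehat S_0,\dots,\widehat S_{N-1}$, so (5) divided by $N$ is the first bound in (2). The point $\widehat S_{\tau,\xi-1}$ is drawn uniformly from $\widehat S_{-1},\dots,\widehat S_{N-2}$. As $\widehat S_{-1}=\widehat S_0$, each term of (5) is then counted at most twice, which gives the second bound. Finally, the right side of (3) equals $2D(1+\alpha^2k_{\rm in}/\mathsf b)\ge2D$. ∎
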